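# A SHARP SMOOTHNESS CONDITION FOR STATE-DEPENDENT IMPORTANCE SAMPLING OF SUMS OF HEAVY-TAILED INCREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_n$ be a sum of $n$ iid rv's with mean zero, a regularly varying right tail of index $\alpha>2$, and a finite absolute moment of some order greater than two. Blanchet and Liu (2006) estimate $P(S_n>b)$ for $b\ge cn^{1/2+\varepsilon}$ by inserting large deviations asymptotics into the zero-variance change-of-measure. They prove strong efficiency when the increments have a density with a regularly varying derivative. We show that some smoothness is needed, and we give a necessary and sufficient condition in terms of the squared hazard rate. For $\varepsilon=1/2$, which covers $P(S_n>cn)$, a Hölder exponent of $1/3$ for the tail is enough, while every smaller exponent admits examples whose relative variance grows like the exponential of a power of $n$. When the condition holds, we express the limiting variance through Brownian local time.

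## 1 INTRODUCTION

We are interested in a standard way of designing rare-event simulation algorithms. The zero-variance change-of-measure is expressed through the unknown probability, regarded as a function of the current state, and one replaces this function by an asymptotic approximation. We call the approximation the *guide*. Blanchet and Liu (2006) applied this principle to $P(S_n>b)$, where $S_n=X_1+\dots+X_n$ has centered, regularly varying increments and $b\ge cn^{1/2+\varepsilon}$. Their guide is the sum of a Gaussian term and a one-jump term.

The accuracy of that guide does not depend on any smoothness of the tail. The proof of strong efficiency, however, assumes a density with a regularly varying derivative. One might suspect that this assumption only serves to justify a Taylor expansion, because Blanchet and Glynn (2008) need nothing like it for the maximum of a walk with negative drift. We ask how smooth the tail must really be.

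Let $h_i=\log[P(X>i)/P(X>i+1)]$ and $\beta=1/(1+2\varepsilon)$. Under the tail and moment assumptions of the abstract, we prove the following for the algorithm of Blanchet and Liu.

1. It is strongly efficient over $b\ge cn^{1/2+\varepsilon}$ if and only if
$$\limsup_{y\to\infty}\; y^{\beta}\sum_{y\le i\le y+y^{\beta}}h_i^2<\infty .$$
2. When this holds, the subsequential limits of the relative second moment are explicit exponential functionals of Brownian local time.
3. The critical Hölder exponent of the tail is $1/(1+4\varepsilon)$. Below it there are infinitely differentiable densities for which the algorithm is far worse than crude Monte Carlo.
4. Failure occurs for familiar distributions. Take $\varepsilon=1/2$ and let $X$ be the standardized $k$-th power of a Zipf variable. The algorithm is strongly efficient for $k\le4$. For $k\ge5$, the logarithm of its relative second moment at $b=cn$ is of order $n^{1-4/k}$.
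5. Smoothing the tail inside the guide always restores strong efficiency. On the other hand, the rule that switches the sampler off near the target cannot be dropped. Without it, the relative second moment at polynomial levels $b$ grows at least exponentially in $n$, however smooth the tail is.

The intuition comes from recurrence. Suppose that an atom near $b$ carries a fraction $\delta$ of the tail. Each time the distance to the target crosses this atom, the second moment is inflated by a factor of about $1+\delta^2$. While it waits for its large jump, a centered walk makes about $\sqrt n$ such crossings. Once $\delta$ is much larger than $n^{-1/4}$, the second moment is dominated by paths that stay near the atom, as in a pinning model (Giacomin 2007).

Other efficient estimators of $P(S_n>b)$ are known. Blanchet and Liu (2008) use mixtures, and Murthy, Juneja and Blanchet (2014) obtain vanishing relative error with no smoothness assumption. Our subject is the design principle, for which the available Lyapunov bounds give sufficient conditions (Blanchet and Glynn 2008; Awad, Glynn and Rubinstein 2013). Failures of samplers suggested by logarithmic asymptotics are well documented (Glasserman and Wang 1997; Dupuis, Spiliopoulos and Zhou 2015). In our examples the guide has relative error tending to zero uniformly on the region where the sampler is on. Glynn (1994) relates the variance for finite Markov chains to a Perron-Frobenius eigenvalue, and Hartmann and Richter (2024) express it for diffusions through an exponential functional of the squared error of the control. We know of no earlier necessary and sufficient condition, or critical exponent, for the sampler studied here.

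The analysis has three steps. We first isolate a time-homogeneous factor in the local likelihood ratio. We then compare its product along the path with the exponential of a nonnegative additive functional, using Hölder's inequality for exponential martingales as in Kazamaki (1994). Finally we estimate this functional with the method of Khas'minskii (1959) and local limit theorems. The condition in item 1 is a discrete relative of the Kato condition for Schrödinger operators (Aizenman and Simon 1982).

Section 2 describes the sampler, and Section 3 collects facts about the random walk. Section 4 states our estimates for the likelihood ratio. The main theorems are in Section 5 and the examples in Section 6. Section 7 proves the estimates of Section 4.

## 2 ON THE SAMPLER AND ITS SECOND MOMENT

Let $X,X_1,X_2,\dots$ be iid with distribution $F$. The following assumptions hold throughout.

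i) The tail $\overline F(y)=P(X>y)$ is regularly varying with index $-\alpha$, where $\alpha>2$.

ii) $EX=0$, $EX^2=1$ and $E|X|^p<\infty$ for some $p>2$.

iii) $G$ is a distribution with $\overline G(y)\sim\overline F(y)$ as $y\to\infty$.

The algorithm of Blanchet and Liu corresponds to $G=F$. They also admit $p=2$, which we do not treat.

Fix $c,\varepsilon>0$ and put
$$\rho=1/2+\varepsilon,\qquad \beta=1/(2\rho),\qquad a_m=cm^\rho/2 .$$
We write $C$ and $\kappa$ for large and small positive constants that may change from line to line. Let $Y_k=Y_0-S_k$ be the distance to the target. We write $E_y$ when $Y_0=y$; by default, $Y_0=b$. Put $u_m(y)=P(S_m>y)$. The guide is $v_0=u_0$ and, for $m\ge1$,
$$v_m(y)=\big[m\overline G(y)+\overline\Phi(y/\sqrt m)\big]I(y>\sqrt m)+I(y\le\sqrt m),\qquad w_m(y)=Ev_{m-1}(y-X),$$
where $\overline\Phi$ is the standard normal tail.

**Algorithm 1.** Given $n$ and $b\ge cn^\rho=2a_n$, set $m=n$, $y=b$, $L=1$.

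**STEP 1.** While $m\ge1$ and $y\ge a_m$, draw $X$ from $F(dx)\,v_{m-1}(y-x)/w_m(y)$, multiply $L$ by $w_m(y)/v_{m-1}(y-X)$, and replace $(m,y)$ by $(m-1,y-X)$.

**STEP 2.** Draw the remaining $m$ increments from $F$. If their sum does not exceed $y$, set $L=0$. Return $L$.

This is the estimator in display (5) of Blanchet and Liu (2006). Let $Q$ be the sampling distribution and
$$R(n,b)=E^QL^2/u_n(b)^2\ge1 .$$
The algorithm is *strongly efficient* if $\limsup_n\sup_{b\ge2a_n}R(n,b)<\infty$.

Define
$$\tau=\inf\{k\le n:Y_k<a_{n-k}\},\qquad W_k=\prod_{j<k}\frac{w_{n-j}(Y_j)}{v_{n-j}(Y_j)} .$$
Changing back to the original measure and conditioning at time $\tau$ gives
$$E^QL^2=v_n(b)\,r_n(b),\qquad r_n(y)=E_y\Big[W_\tau\frac{u_{n-\tau}(Y_\tau)}{v_{n-\tau}(Y_\tau)};\ \tau\le n\Big].\tag{1}$$
For $m\ge1$ and $y\ge a_m$, the Markov property gives
$$r_m(y)=\frac{w_m(y)}{v_m(y)}\,Er_{m-1}(y-X).\tag{2}$$

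## 3 LARGE AND LOCAL DEVIATIONS OF THE RANDOM WALK

By Theorem 1.9 of Nagaev (1979) (see also Rozovskii 1989),
$$u_m(y)=(1+o(1))\big[m\overline F(y)+\overline\Phi(y/\sqrt m)\big]$$
as $m\to\infty$, uniformly over $y\ge\sqrt m$. For bounded $m$ we can use $u_m(y)\le m\overline F(y/m)$. It follows that $u_m\le Cv_m$ everywhere, and that $u_m(y)/v_m(y)\to1$ when $m\to\infty$ and $|y|/\sqrt m\to\infty$. Moreover, uniformly over $b\ge2a_n$,
$$R(n,b)\sim r_n(b)/(n\overline F(b)).\tag{3}$$
We also use the maximal form of the inequality of Fuk and Nagaev (1971). For $x,t>0$,
$$P\Big(\max_{k\le n}S_k\ge x,\ \max_{k\le n}X_k\le t\Big)\le\big(en/(xt)\big)^{x/t}.\tag{4}$$

Let $\varphi_t$ be the $N(0,t)$ density. If $F$ is nonlattice, then $P(S_j\in I)=\int_I\varphi_j+o(j^{-1/2})$ uniformly over intervals $I$ of length at most one (Stone 1967). If $F$ is lattice with maximal span $s$, then $P(S_j=x)=s\varphi_j(x)+o(j^{-1/2})$ uniformly over the lattice that carries $S_j$ (Petrov 1975, Chapter VII). In both cases,
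$$\sup_xP(x\le S_j\le x+1)\le C(j+1)^{-1/2}.\tag{5}$$
Let $d=1$ in the first case and $d=1+s$ in the second. Apply the local limit theorem to $S_j$ and the central limit theorem to $S_T-S_j$. For large $T$, $T/3\le j\le2T/3$ and $|x|,|x'|\le3\sqrt T$, this gives
$$P\big(x\le S_j\le x+d,\ |S_T-x'|\le\sqrt T\big)\ge\kappa/\sqrt T.\tag{6}$$

For an integer $i$, let $|f|_i$ be the supremum of $|f|$ on $[i,i+1]$. Let $\|f\|_i$ be $|f|_i$ plus the total variation of $f$ on that interval.

**Lemma 1** *Let $f\ge0$, $k\ge1$, $A=\sum_{j<k}f(Y_j)$ and $g=\sup_yE_yA$. Then*
$$g\le C\sqrt k\,\sup_z\sum_{z\le i\le z+\sqrt k}|f|_i\qquad\text{and}\qquad E_yA^r\le r!\,g^r\quad(r=1,2,\dots).$$
*In particular, $E_ye^A\le2$ if $g\le1/2$.*

**Proof.** Partition the line into intervals of length $\lceil\sqrt k\rceil$. By Doob's inequality, the expected number of them visited before time $k$ is bounded. After the first visit to one of them, (5) bounds its expected contribution by $C\sqrt k$ times the sum of its $|f|_i$. For the moments, order the $r$ time indices and apply the Markov property repeatedly. ■

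## 4 ON THE LOCAL LIKELIHOOD RATIO

Let $\phi=\log\overline G$ and define
$$h_i=\phi(i)-\phi(i+1),\qquad K(\ell,y)=\ell\sum_{y\le i\le y+\ell}h_i^2,\qquad V(y)=\operatorname{Var}\phi(y-X).$$
For $0<\gamma\le1$, we say that **condition $(K_\gamma)$** holds if $K(y^\gamma,y)=O(1)$ as $y\to\infty$. It becomes weaker as $\gamma$ decreases.

For $y>0$, set
$$\xi(y,x)=[\phi(y-x)-\phi(y)]\,I(|x|\le y^\beta),\qquad \psi_s(y)=\log Ee^{s\xi(y,X)},$$
and let both vanish for $y\le0$. By regular variation, $\xi$ is bounded and $\sup_x|\xi(y,x)|\to0$ as $y\to\infty$. Put
$$\Pi_k=\exp\sum_{j<k}\psi_1(Y_j),\qquad H_k=\sum_{j<k}V(Y_j),\qquad \Xi_k=\sum_{j<k}\xi(Y_j,X_{j+1}).$$
For each real $s$, $M_k^{(s)}=\exp\big(s\Xi_k-\sum_{j<k}\psi_s(Y_j)\big)$ is a martingale with mean one.

Lemmas 2 to 5 below are proved in Section 7.

**Lemma 2** *As $y\to\infty$, uniformly over $m\ge1$ with $a_m\le y$,*
$$w_m(y)/v_m(y)=e^{\psi_1(y)}\big(1+o(1)/m\big).$$
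*Consequently, for each $\eta>0$ and all $k\le\tau\wedge n$,*
$$W_k\le C_\eta\big(n/(n-k+1)\big)^\eta\,\Pi_k.\tag{7}$$

**Lemma 3** *(a) For fixed $s$, as $y\to\infty$,*
$$\psi_s(y)=sE\xi(y,X)+\big(s^2/2+o(1)\big)V(y)+o(y^{-2\beta}).$$
*(b) For all $y$, $\ V(y)\ge\kappa\sum_ih_i^2\,I(i+3\le y\le i+3+d)$.*

*(c) If $(K_\gamma)$ holds with $\gamma\le\beta$, then $\sum_{y\le i\le y+y^\gamma}\|V\|_i=O(y^{-\gamma})$. If $K(y^\gamma,y)\to0$, the sum is $o(y^{-\gamma})$.*

We localize around a large level $z$ by means of
$$\zeta=\inf\{j\ge1:\ |Y_j-z|>z/10\ \text{ or }\ |X_j|>(z/2)^\beta\}.$$
Suppose that $|Y_0-z|\le z/20$ and $m=O(z^{2\beta})$. Kolmogorov's inequality and ii) give $P(\zeta\le m)\to0$ as $z\to\infty$. For $k<\zeta$ the sum $\Xi_k$ telescopes to $\phi(Y_k)-\phi(Y_0)$, so $|\Xi_k|\le C$ for $k\le\zeta$.

For fixed $q\ge1$ and $|y-z|\le z/10$, Lemma 3(a) gives
$$4q\psi_1+\psi_{-4q}\le12q^2V+o(z^{-2\beta}),\qquad \psi_1-2\psi_{1/2}\ge V/5-o(z^{-2\beta}).$$
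Summing along the path, we obtain for $k\le\zeta\wedge m$ that
$$\Pi_k^q\le C\big(M_k^{(-4q)}\big)^{1/4}e^{3q^2H_k},\qquad e^{H_k/15}\le C\,\Pi_k^{1/3}\big(M_k^{(1/2)}\big)^{2/3}.\tag{8}$$
These two inequalities let us pass between $\Pi_k$ and the nonnegative functional $H_k$. They lead to the following upper and lower bounds.

**Lemma 4** *Assume $(K_\gamma)$ with $\gamma\le\beta$, and fix $q\ge1$ and $c'>0$.*

*(a) If $Y_0=z$ is large and $m=O(z^{2\gamma})$, then $Ee^{qH_{\zeta\wedge m}}\le C$ and $E\max_{k\le\zeta\wedge m}\Pi_k^q\le C$.*

*(b) Let $\sigma=m\wedge\inf\{j\le m:Y_j<c'(m-j)^{1/(2\gamma)}\}$. Then $E_y\max_{k\le\sigma}\Pi_k^q$ is bounded over all $m\ge0$ and all real $y$.*

**Lemma 5** *There is $c_0>0$ such that the following holds for all large $n$. If $z\ge3a_n/2$, $T\le n/4$ is a positive integer, $K(\sqrt T,z)\ge1$ and $|y-z|\le\sqrt T$, then*
$$r_n(y)\ge c_0\,n\overline F(z)\,\big(c_0K(\sqrt T,z)\big)^{3\lfloor n/(4T)\rfloor}.$$

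## 5 EFFICIENCY ANALYSIS

We first show that, under $(K_\beta)$, the second moment is carried by paths with one large jump.

**Proposition 1** *Assume $(K_\beta)$. As $n\to\infty$, uniformly over $b\ge2a_n$,*
$$R(n,b)=\frac1n\sum_{i=1}^n\big(1-a_{n-i}/b\big)^{-\alpha}E\,\Pi_{i\wedge\tau}+o(1).$$
*The expectations on the right are uniformly bounded.*

**Proof.** Let $\Pi^*=\max_{k\le\tau\wedge n}\Pi_k$. By Lemma 4(b), $E\Pi^{*2}\le C$. We also have $E[\Pi^{*2}\mid X_i]\le C$. Indeed, $\Pi^*$ is at most the product of $\max_{k\le i\wedge\tau}\Pi_k$, which depends only on $X_1,\dots,X_{i-1}$, and the corresponding maximum for the walk restarted at time $i$. Lemma 4(b) applies to each factor.

Fix $\rho'\in(1/2,\rho)$ and put $D=n^{\rho'}$. Choose $\eta>0$ so small that $\eta<\rho'-1/2$ and $\rho(1-2\eta)>\rho'$. Let $Z$ be the integrand in (1), so that $r_n(b)=EZ$. By (7),
$$Z\le Cn^\eta\,\Pi^*\,I\big(\max_{k\le n}S_k>b/2\big).$$
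For a small $\delta\in(0,1/4)$, define
$$\mathcal B_i=\{X_i>\delta b\},\qquad \mathcal C_i=\Big\{\max_{k\le n}|S_k-X_iI(k\ge i)|\le D\Big\}.$$

Since $n\le Cb^{2\beta}$, inequality (4) and Cauchy-Schwarz show that the complement of $\bigcup_i\mathcal B_i$ contributes $o(\overline F(b))$ to $EZ$, provided $\delta$ is small enough. The event $\mathcal C_i$ is independent of $X_i$, and $P(\mathcal C_i^c)\le n/D^2$. Hence
$$E[Z;\mathcal B_i\setminus\mathcal C_i]\le Cn^\eta\,\overline F(\delta b)\sqrt n/D=o(\overline F(b)).$$
For large $n$ the events $\mathcal B_i\cap\mathcal C_i$ are disjoint. Therefore
$$EZ=\sum_{i=1}^nE[Z;\mathcal B_i\cap\mathcal C_i]+o(n\overline F(b)).$$

Write $m=n-i$. The indices with $m<n^{1-2\eta}$ contribute $O(n^{1-\eta}\overline F(b))$. For the others, $D=o(a_m)$. On $\mathcal C_i$ we have $\tau\ge i$, and $|Y_k-(b-X_i)|\le D$ for $k\ge i$. If $i<\tau\le n$, then $a_{n-\tau}>Y_\tau\ge a_m-2D$, and so $n-\tau\ge m/2$. Thus (7) improves to $Z\le C(n/m)^\eta\Pi^*$. For fixed $\delta'>0$, the indices with $m\le\delta'n$ therefore contribute at most $C(\delta'^{\,1-\eta}+o(1))\,n\overline F(b)$.

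Now let $m>\delta'n$. By regular variation, the values of $X_i$ within $2D$ of $b$ or of $b-a_m$ have probability $o(\overline F(b))$, so we may discard them. For the remaining values there are two cases on $\mathcal C_i$.

- If $X_i<b-a_m$, then $\tau>n$ and $Z=0$.
- If $X_i>b-a_m$, then $\tau=i$ and $|Y_i|>D$. By Lemma 2 and Section 3, $Z=(1+o(1))\Pi_i$.

Since $\Pi_iI(\mathcal C_i)$ is independent of $X_i$,
$$E[Z;\mathcal B_i\cap\mathcal C_i]=\overline F(b-a_m)\,E[\Pi_i;\mathcal C_i]+o(\overline F(b)).$$
Finally, $E[\Pi_i;\mathcal C_i]=E\Pi_{i\wedge\tau}+o(1)$ and $\overline F(b-a_m)/\overline F(b)=(1-a_m/b)^{-\alpha}+o(1)$. Apply (3) and let $\delta'\to0$. ■

We can now prove the main result.

**Theorem 1** *Under i) to iii), Algorithm 1 is strongly efficient if and only if $(K_\beta)$ holds. If $\varepsilon\le1/2$, this is also equivalent to $\limsup_nR(n,cn^\rho)<\infty$.*

**Proof.** Sufficiency follows from Proposition 1. Conversely, suppose that $K(y^\beta,y)\to\infty$ along a sequence $y\to\infty$. Put $T=\lfloor(y/c)^{1/\rho}/8\rfloor$, so that $\sqrt T$ is of order $y^\beta$. A bounded number of intervals of length $\sqrt T$ cover $[y,y+y^\beta]$. Hence some $z$ in this interval satisfies $K(\sqrt T,z)\ge\kappa K(y^\beta,y)$.

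Let $n$ be the largest integer with $cn^\rho\le z$. Then $n\sim8T$, and Lemma 5 with (3) gives
$$R(n,z)\ge\kappa K(\sqrt T,z)^3\to\infty .$$
If $\varepsilon\le1/2$, then $|z-cn^\rho|\le c$, and the same bound holds at $b=cn^\rho$. ■

The next result identifies the limiting variance. Let $B$ be a standard Brownian motion and $\Lambda_t(x)$ its occupation density up to time $t$.

**Theorem 2** *Assume i) to iii) and $(K_\beta)$, and suppose that $G=F$ or that $F$ is nonlattice. Let $n\to\infty$ and $b\ge2a_n$ along a sequence on which $a_n/b\to\lambda$ and the measures*
$$\mu_n(dx)=nV(b-x\sqrt n)\,dx$$
*converge vaguely to $\mu$. Then*
$$R(n,b)\longrightarrow\int_0^1\big[1-\lambda(1-t)^\rho\big]^{-\alpha}\,E\exp\Big(\int\Lambda_t(x)\,\mu(dx)\Big)\,dt .$$
*Every sequence has a subsequence of this kind. If $K(y^\beta,y)\to0$, then $\mu=0$.*

**Proof.** The last two claims follow from Lemma 3(c), because $\sqrt n=O(b^\beta)$. By Proposition 1 and bounded convergence, it remains to find the limit of $E\Pi_{k\wedge\tau}$ for $k=\lceil nt\rceil$ and fixed $t\in(0,1)$.

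*Step 1: a change of measure.* Localize around $z=b$, and define $d\widetilde P=M^{(-1)}_{\zeta\wedge n}\,dP$. Since $\psi_1+\psi_{-1}\ge0$, this density is at most $C\Pi_{\zeta\wedge n}$. By Lemma 4(a), it is bounded in $L^2(P)$. Hence convergence to zero in $P$-probability implies the same under $\widetilde P$, and $\widetilde Ee^{2H_{\zeta\wedge n}}\le C$.

With $D$ as in the previous proof, the event $\mathcal A=\{\zeta>k,\ |S_k|\le D\}$ has probability tending to one. On it, $\tau>k$ and $\Xi_k=o(1)$. Lemma 3(a) then gives
$$\Pi_k=M_k^{(-1)}\exp\Big(\Xi_k+\sum_{j<k}(\psi_1+\psi_{-1})(Y_j)\Big)=M_k^{(-1)}e^{(1+o(1))H_k+o(1)}\quad\text{on }\mathcal A .$$
By uniform integrability, it suffices to prove that $H_k\Rightarrow\int\Lambda_t\,d\mu$ under $\widetilde P$.

*Step 2: the walk under $\widetilde P$.* Given the past, each increment has density $1+o(1)$ with respect to $F$, uniformly. Its conditional variance therefore tends to one, and its conditional moment of order $p$ is bounded. Its conditional mean is at most $2e(Y_j)$ in absolute value, where
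$$e(y)=E|X\xi(y,X)|\;I(|y-b|\le b/10).$$
For $y\in[i,i+1]$ we have $|\xi(y,x)|\le\sum_{|l|\le|x|+1}h_{i+l}$. By regular variation, any sum of $\lceil\sqrt n\rceil+1$ consecutive $h_i$ with indices in $[b/2,2b]$ is $o(1)$. Since $EX^2<\infty$, the corresponding sums of $|e|_i$ are $o(1)$ as well. Lemma 1 now gives $E\sum_{j<n}e(Y_j)=o(\sqrt n)$. The total drift is thus $o(\sqrt n)$ in $\widetilde P$-probability. By the martingale invariance principle, $S_{\lfloor n\cdot\rfloor}/\sqrt n\Rightarrow B$ under $\widetilde P$.

*Step 3: approximation of $H_k$.* We use the $L^2$ method for additive functionals of Dynkin (1965). Let $\chi$ be a compactly supported Lipschitz function with values in $[0,1]$ that equals one on $[-A,A]$. For $\delta>0$, put $\nu=\chi\mu$, $g=\nu*\varphi_\delta$, and
$$f_n(y)=V(y)\,\chi\big((b-y)/\sqrt n\big),\qquad g_n(y)=n^{-1}g\big((b-y)/\sqrt n\big).$$
Lemma 3(c) gives $\sum_i\|f_n\|_i=O(n^{-1/2})$. We claim that, uniformly over real $y$ and $\delta'n\le j\le n$,
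$$E_yf_n(Y_j)=\int f_n(y-x)\varphi_j(x)\,dx+o(1/n).\tag{9}$$
In the nonlattice case, write $f_n$ on each unit cell as a signed mixture of indicators of intervals, of total mass at most $C\|f_n\|_i$, and apply Stone's theorem. In the lattice case with $G=F$, the function $V$ is constant on consecutive half-open intervals whose length is the span. Each contains exactly one point of the lattice of $Y_j$, so the lattice local limit theorem gives (9).

By (5), the times $j<\delta'n$ contribute $O(\sqrt{\delta'})$ to $E_y\sum_jf_n(Y_j)$. It follows that, uniformly over $s\le1$ and real $x$,
$$E_{b-x\sqrt n}\sum_{j<ns}f_n(Y_j)\longrightarrow\int_0^s\nu*\varphi_r(x)\,dr .$$
By the central limit theorem, the same holds for $g_n$ with $\varphi_{r+\delta}$ in place of $\varphi_r$. The two limits are bounded independently of $\delta$, and they differ by at most $C\sqrt\delta$.

Put $\Delta=f_n-g_n$. Expanding the square and using the Markov property,
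$$E\Big(\sum_{j<k}\Delta(Y_j)\Big)^2\le2E\sum_{j<k}|\Delta(Y_j)|\cdot\sup_{y,\ l\le n}\Big|E_y\sum_{j<l}\Delta(Y_j)\Big|\le C\sqrt\delta+o(1).$$
By Cauchy-Schwarz, $\widetilde E\big|\sum_{j<k}\Delta(Y_j)\big|\le C\delta^{1/4}+o(1)$. By Step 2, under $\widetilde P$,
$$\sum_{j<k}g_n(Y_j)\Rightarrow\int_0^tg(B_s)\,ds=\int\Lambda_t(x)g(x)\,dx .$$
The right side tends to $\int\Lambda_t\,d\nu$ as $\delta\to0$. Hence $\sum_{j<k}f_n(Y_j)\Rightarrow\int\Lambda_t\,d\nu$. This sum equals $H_k$ when $\max_{j\le k}|S_j|\le A\sqrt n$, so letting $A\to\infty$ completes the proof. ■

We next measure the loss when $(K_\beta)$ fails by a power.

**Theorem 3** *Assume i) to iii) and let $0<\gamma<\beta$. The following bounds hold for large $n$ and all $b\ge2a_n$.*

*(a) If $(K_\gamma)$ holds, then $\log R(n,b)\le Cn^{1-\gamma/\beta}+C\log b$.*

*(b) If there are $z_j\uparrow\infty$ with $z_{j+1}/z_j\to1$ and $\liminf_jK(z_j^\gamma,z_j)>0$, then $\log R(n,b)\ge\kappa n^{1-\gamma/\beta}-C\log^2b$.*

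**Proof.** (a) Consider the steps at which the remaining time lies in $(m/2,m]$. Divide them into $O(m^{1-\gamma/\beta})$ blocks of length at most $T=\lceil m^{\gamma/\beta}\rceil$. At these steps, before $\tau$, we have $Y_j\ge a_{m/2}\ge c'T^{1/(2\gamma)}$ for a fixed $c'>0$. By Lemma 4(b) and the Markov property, each block multiplies our bound on $E\Pi^*$ by at most a constant. Summing over dyadic $m$ gives $\log E\Pi^*\le Cn^{1-\gamma/\beta}$. Now use (1), (3) and (7).

(b) Since $R\ge1$, we may assume that $\log_2b\le n/2$. Choose $z=z_j$ in $[1.5a_n,1.6a_n]$, and put $T=\lceil A^2z^{2\gamma}\rceil$. For a large enough constant $A$, we have $K(\sqrt T,z)\ge\max(1,e/c_0)$. Since $T=O(n^{\gamma/\beta})$, Lemma 5 yields
$$r_m(y)\ge\exp(\kappa n^{1-\gamma/\beta})\qquad\text{for } n/2\le m\le n,\quad|y-z|\le\sqrt T .$$
It remains to bring the walk there. As long as $x=Y_k-z$ exceeds $\sqrt T$, require the next increment to lie in $(x/2,x]$. By regular variation, this has probability at least $x^{-\alpha-1}\ge b^{-\alpha-1}$. The walk stays above $z$ and arrives after at most $\log_2b$ steps. By Lemma 2, each factor $w/v$ along the way is at least $1/2$. By (2), we lose at most a factor $\exp(C\log^2b)$, and (3) completes the proof. ■

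The guide itself has a jump at $y=\sqrt m$. The switch-off rule keeps the sampler away from this jump, and the following result shows that such protection is needed.

**Theorem 4** *Assume i) to iii). Let $R'(n,b)$ be the relative second moment when STEP 1 is applied at all $n$ steps. Then $\log R'(n,b)\ge\kappa n-C\log^2b$ for large $n$ and all $b\ge2a_n$.*

**Proof.** Let $v_m(y)r'_m(y)$ be the second moment from the state $(m,y)$. Then $r'$ satisfies (2) for all $y$ and $m\ge2$, and $r'_m\ge u_m^2/v_m$. Define
$$J_m(y)=\log\frac{Ev_{m-1}(y-X)}{\big(E\sqrt{v_{m-1}(y-X)}\big)^2}\ge0 .$$
For large $m$, the function $v_{m-1}$ equals one up to $\sqrt{m-1}$ and is at most $1/4$ beyond that point. Both $\{X\le2\}$ and $\{X\ge4+d\}$ have positive probability. Hence $J_m\ge\kappa$ on $[\sqrt m+3,\sqrt m+3+d]$.

By (6), for large $T$, $m$ large in terms of $T$, and $|y-\sqrt m|\le\sqrt T$,
$$E_y\Big[\sum_{j<T}J_{m-j}(Y_j);\ |Y_T-\sqrt{m-T}|\le\sqrt T\Big]\ge\kappa\sqrt T .$$
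Fix $T$ so large that the right side is at least $3e$. Let $k=T\lfloor m/(2T)\rfloor$, $\Sigma=\sum_{j<k}J_{m-j}(Y_j)$ and $\mathcal A=\{|Y_k-\sqrt{m-k}|\le\sqrt T\}$. Using $e^x\ge x$ on each block of $T$ steps, we get $E_y[e^{\Sigma/3};\mathcal A]\ge e^{k/T}$.

Let $M_k$ be the product, over $j<k$, of $\sqrt{v_{m-j-1}(Y_{j+1})}$ divided by its conditional mean given $Y_j$. Then $EM_k=1$. With $W_k$ computed for horizon $m$,
$$e^{\Sigma}=W_kM_k^2\,v_m(y)/v_{m-k}(Y_k).$$
On $\mathcal A$, both $u_{m-k}(Y_k)$ and $v_{m-k}(Y_k)$ are bounded away from zero. Hölder's inequality now gives
$$r'_m(y)\ge\kappa E_y[W_k;\mathcal A]\ge\kappa E_y[e^{\Sigma/3};\mathcal A]^3\ge\kappa e^{3k/T}.$$

Finally, we may assume that $\log_2b\le\sqrt n$. Bring the walk from $b$ to $[\sqrt n,\sqrt n+\sqrt T/2]$ by halving steps, as in Theorem 3(b), having taken $T$ large enough. Each factor $w/v$ is at least $\kappa\overline F(b)$, so the loss is again at most $\exp(C\log^2b)$. On arrival, $m\ge n-\sqrt n$ and $|Y-\sqrt m|\le\sqrt T$. Since (3) also holds for $R'$ and $r'$, the result follows. ■

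## 6 CONSEQUENCES AND EXAMPLES

For $0<\theta\le1$, call the tail *$\theta$-Hölder* if
$$P(X\le y+\ell\mid X>y)\le C(\ell/y)^\theta$$
for large $y$ and all $0\le\ell\le y$.

**Corollary 1** *Assume i) and ii), and let $G=F$. If the tail is $\theta$-Hölder with $\theta\ge1/(1+4\varepsilon)$, then Algorithm 1 is strongly efficient. For every $\theta<1/(1+4\varepsilon)$ and $\alpha>2$, there is an $F$ satisfying i) and ii), with a $\theta$-Hölder tail and an infinitely differentiable density, for which*
$$\log R(n,cn^\rho)\asymp n^{(1-(1+4\varepsilon)\theta)/(1+\theta)} .$$

**Proof.** For $1\le\ell\le y$ we have $K(\ell,y)\le\ell\max h_i\sum h_i\le C\ell^{1+\theta}y^{-2\theta}$. So $(K_\gamma)$ holds with $\gamma=2\theta/(1+\theta)$. The inequality $\gamma\ge\beta$ is equivalent to $\theta\ge1/(1+4\varepsilon)$, which proves the first claim.

For the second, let $z_j=e^{\sqrt j}$ and $\ell_j=z_j^\gamma$, and let $\omega$ be a smooth probability density supported in $[0,1]$. Start with a positive rv whose hazard rate is smooth and equals $\alpha/y$ for $y\ge1$. For each large $j$, add to the hazard rate the cluster of bumps
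$$z_j^{-\theta}\sum_{0\le l<\ell_j^\theta}\omega\big(y-z_j-l\,\ell_j^{1-\theta}\big).$$
The cluster has mass $O((\ell_j/z_j)^\theta)$, which is summable in $j$. The new tail is therefore asymptotic to a constant times $y^{-\alpha}$.

An interval $[y,y+\ell]$ with $\ell\le y$ receives mass at most $Cy^{-\theta}\min(\ell,y^\gamma)^\theta$ from any one cluster. It meets at most $2+C\ell y^{-1}\log y$ clusters. Hence the tail is $\theta$-Hölder.

Standardizing the variable changes lengths by a constant factor. Each bump still contributes at least $\kappa z_j^{-2\theta}$ to $\sum h_i^2$. At the integer $z$ just below the standardized $j$-th cluster, we thus have
$$K(z^\gamma,z)\ge\kappa\,\ell_j^{1+\theta}z_j^{-2\theta}=\kappa .$$
Both parts of Theorem 3 apply. ■

**Corollary 2** *Let $k\ge1$ be an integer, let $\alpha>2$, and let $P(N=j)$ be proportional to $j^{-\alpha k-1}$ for $j\ge1$. Let $X$ be $N^k$ standardized, and take $G=F$. Put*
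$$\gamma_k=\min\{2/k,\ (k+1)/(2k)\}.$$
*Algorithm 1 is strongly efficient if and only if $\beta\le\gamma_k$. Otherwise, $\log R(n,cn^\rho)\asymp n^{1-\gamma_k/\beta}$.*

**Proof.** Near $y$, the jumps of $\phi$ have size of order $y^{-1/k}$ and spacing of order $y^{1-1/k}$. For large $\ell\le y$, this gives
$$K(\ell,y)\le C\,\ell\,y^{-2/k}\big(1+\ell y^{1/k-1}\big).$$
A lower bound of the same order holds when $y$ is the integer just below an atom. The right side is of order one at $\ell=y^{\gamma_k}$. Apply Theorems 1 and 3. ■

With $\varepsilon=1/2$, this is item 4 of the introduction. Already for squares, the algorithm fails whenever $\varepsilon<1/6$. Crude Monte Carlo, by comparison, has a relative second moment that grows only polynomially at $b=cn^\rho$. In the critical case $k=4$, $\varepsilon=1/2$, Lemma 3(b) shows that $\mu\ne0$ in Theorem 2 when $b=cn$ stays within a bounded distance of an atom. The local time term is then present.

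**Corollary 3** *Assume i) and ii).*

*(a) Algorithm 1 is strongly efficient if, for $y>0$,*
$$\overline G(y)=\min\Big\{1,\ \alpha\int_y^\infty\overline F(t)\,t^{-1}dt\Big\}.$$

*(b) Let $G=F$ and suppose that $K(y^\beta,y)\to0$. Then, uniformly over $b\ge2a_n$,*
$$R(n,b)=\int_0^1\big(1-t^\rho a_n/b\big)^{-\alpha}dt+o(1).$$

**Proof.** In (a), Karamata's theorem gives $\overline G\sim\overline F$ and $h_i\sim\alpha/i$. Thus $K(y^\beta,y)=O(y^{2\beta-2})$, and Theorem 1 applies. Part (b) is Theorem 2 with $\mu=0$. ■

The density assumption of Blanchet and Liu gives $h_i\sim\alpha/i$, so part (b) applies to it. In that setting the relative error vanishes exactly when $b/n^\rho\to\infty$. For $\varepsilon=1/2$,
$$R(n,cn)\to\frac{2^\alpha-2}{\alpha-1}.$$

## 7 PROOFS OF THE LEMMAS

**Proof of Lemma 2.** Here $m\le Cy^{2\beta}$. The Gaussian terms of $v_m(y)$, and of $v_{m-1}(y-X)$ on $\{X\le y/2\}$, are at most $\overline\Phi(\kappa y^{1-\beta})=o(\overline G(y))$. Also, $\overline G(y/2)\le C\overline G(y)$ and $mP(|X|>y^\beta)=o(1)$. Hence
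$$v_m(y)=\overline G(y)(m+o(1)),\qquad E[v_{m-1}(y-X);X\le y/2]=\overline G(y)\big[(m-1)e^{\psi_1(y)}+o(1)\big].$$

The event $\{X>y\}$ contributes exactly $\overline F(y)$ to $w_m(y)$. Fix $\delta\in(0,1/2)$. On $\{y/2<X\le(1-\delta)y\}$ we have $v_{m-1}(y-X)=o(1)$, so this event contributes $o(\overline F(y))$. Since $v$ is bounded, the event $\{(1-\delta)y<X\le y\}$ contributes at most $C(\delta+o(1))\overline F(y)$. Letting $\delta\to0$ and recalling that $\psi_1(y)\to0$, we obtain
$$w_m(y)=\overline G(y)\,e^{\psi_1(y)}(m+o(1)).$$
This proves the expansion.

For (7), note that $w_m(y)/v_m(y)\le e^{\psi_1(y)}(1+\eta/m)$ whenever $y\ge a_m$ and $m\ge m_0(\eta)$. Each of the remaining $m_0$ factors is at most $Ce^{\psi_1(y)}$. ■

**Proof of Lemma 3.** (a) Since $\sup_x|\xi(y,x)|\to0$, a cumulant expansion gives
$$\psi_s=sE\xi+(s^2/2+o(1))\operatorname{Var}\xi .$$
The difference $\phi(y-X)-\phi(y)-\xi(y,X)$ vanishes unless $|X|>y^\beta$. In that case it is at most $|\phi(y+|X|)|\le C\log|X|$ in absolute value. By ii), its second moment is $O(y^{-\beta p'})$ for some $p'>2$. Consequently,
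$$|\operatorname{Var}\xi-V|\le V/\log y+O(y^{-\beta p'}\log y),$$
and (a) follows.

(b) Let $X'$ be an independent copy of $X$ and put $\Delta(y)=\phi(y-X)-\phi(y-X')$. Then $V=E\Delta^2/2$. If $i+3\le y\le i+3+d$, $X'\le2$ and $X>3+d$, then $\Delta(y)\ge h_i$. These two events have fixed positive probabilities, and each $y$ belongs to at most $d+1$ of the intervals.

(c) Let $s=\max(|X|,|X'|)$ and $t_i=\sum_{|l|\le s+1}h_{i+l}$. Since $\phi$ is monotone, on $[i,i+1]$ the function $\Delta$ has supremum norm at most $t_i$ and variation at most $2t_i$. Therefore
$$\|\Delta^2\|_i\le5t_i^2\le5(2s+3)\sum_{|l|\le s+1}h_{i+l}^2 .$$
Sum over $y\le i\le y+y^\gamma$. If $s\le y^\beta$, condition $(K_\gamma)$ bounds the sum by $C(2s+3)^2y^{-\gamma}$, which has expectation $O(y^{-\gamma})$. If $K(y^\gamma,y)\to0$, the expectation is $o(y^{-\gamma})$. If $s>y^\beta$, then $t_i\le C\log s$, and the contribution is $O(y^{\gamma-\beta p'})=o(y^{-\gamma})$. ■

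**Proof of Lemma 4.** (a) Apply Lemma 1 to $f(y)=qV(y)I(|y-z|\le z/10)$, with $k=\lceil\delta^2z^{2\gamma}\rceil$. By Lemma 3(c), $g\le Cq\delta$, which is at most $1/2$ for small $\delta$. A bounded number of such blocks cover the time horizon $m$. The Markov property then gives $Ee^{qH_{\zeta\wedge m}}\le C$, for every fixed $q$.

A nonnegative martingale $M$ with mean one satisfies $P(\max_kM_k\ge x)\le1/x$, so $E\max_kM_k^{1/2}\le2$. The second bound follows from the first inequality in (8) and Cauchy-Schwarz.

(b) Let $U_m$ be the supremum of the expectation over all starting points and all horizons up to $m$. It is finite because $\psi_1$ is bounded. If $y<c'm^{1/(2\gamma)}$, then $\sigma=0$ and the expectation is one. Otherwise $m=O(y^{2\gamma})$, and $y$ is large when $m$ is. Localize around $z=y$ and restart at time $\zeta$. By part (a) and Cauchy-Schwarz,
$$E_y\max_{k\le\sigma}\Pi_k^q\le C+E_y[\Pi_\zeta^q;\zeta<\sigma]\,U_{m-1}\le C+C\,P_y(\zeta\le m)^{1/2}\,U_{m-1}.$$
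For large $m$, the last coefficient is at most $1/2$. Thus $U_m\le\max(U_{m-1},\,C+U_{m-1}/2)$, and $(U_m)$ is bounded. ■

**Proof of Lemma 5.** Write $K=K(\sqrt T,z)$ and localize around $z$. Since $h_i\to0$ and $K\ge1$, the integer $T$ is large when $n$ is.

Let $n/4\le k\le n/2$. On $\{\zeta>k\}$ we have $\tau>k$, and Lemma 2 gives $W_{k+1}\ge\Pi_k/2$. If in addition $X_{k+1}>2z$, then $\tau=k+1$ and $Y_\tau<0$. The ratio $u/v$ in (1) is then at least $P(S_{n-k-1}\ge0)\ge1/3$. These events are disjoint for different $k$. By the second inequality in (8) and Hölder's inequality,
$$r_n(y)\ge\frac{\overline F(2z)}6\sum_{n/4\le k\le n/2}E_y[\Pi_k;\zeta>k]\ge\kappa\overline F(z)\sum_{n/4\le k\le n/2}E_y\big[e^{H_k/15};\zeta>k\big]^3.\tag{10}$$

Put
$$f(x)=\sum_{z\le i\le z+\sqrt T}h_i^2\,I(i+3\le x\le i+3+d),\qquad A=\sum_{j<T}f(Y_j).$$
For any starting point $x$ within $\sqrt T$ of $z$, inequality (6) and Lemma 1 give
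$$E_x\big[A;\ |Y_T-z|\le\sqrt T\big]\ge\kappa K,\qquad E_xA^2\le CK^2 .$$
Moreover, $P_x(\zeta\le T)\to0$ uniformly, and $H_T\ge\kappa A$ by Lemma 3(b). Using $e^t\ge t$ and Cauchy-Schwarz, we conclude that
$$E_x\big[e^{H_T/15};\ \zeta>T,\ |Y_T-z|\le\sqrt T\big]\ge\kappa K .$$
Apply this bound on $\lfloor n/(4T)\rfloor$ consecutive blocks. During the remaining steps up to time $k$, the functional $H$ does not decrease, and $\zeta$ is avoided with probability at least $1/2$. Each expectation in the last sum of (10) is therefore at least $\tfrac12(\kappa K)^{\lfloor n/(4T)\rfloor}$, which proves the lemma. ■
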